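# The Price of Convex Cells in Joint Source-Channel Quantization of Few Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel-optimized vector quantization for compressed sensing reconstructs the sparse source at the encoder, so its encoding regions need not be convex. We determine how much rate this freedom saves. The source has $K$ Gaussian non-zero coefficients among $N\to\infty$. It is observed through $M$ noiseless Gaussian measurements, where $2\le K<M=O(K)$ and $M=N^{o(1)}$, and the index is sent over a binary symmetric channel. Without channel noise, an unrestricted encoder needs about $K\log N$ bits. We prove that an encoder with convex regions needs $(M-1)/(M-K)$ times as many, even if it is designed for the realized sensing matrix. This factor is attained, and below it the mean square error is asymptotically that of sending nothing. With channel noise, we find the exact first-order trade-off between rate and distortion for nearest-neighbor encoders, including weighted and multi-stage ones. For fixed $K$ and $M$, we also find the rate at which arbitrary convex regions give vanishing error over a noisy channel. It equals the nearest-neighbor rate if $M<2K$ and is strictly smaller if $M\ge2K$.

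## I. Introduction

In compressed sensing (CS), a sensor observes a few linear measurements of a sparse vector and often has to describe them over a noisy channel. Shirazinia, Chatterjee and Skoglund [1] designed a vector quantizer (VQ) for this task, called COVQ-CS, under the end-to-end mean square error (MSE). They compared it with nearest-neighbor coding of the measurements (NNC-CS), its multi-stage version, and uniform scalar quantization. These three benchmarks have convex encoding regions, and [1, Example 2] attributes the advantage of COVQ-CS to its non-convex ones.

The evidence for this is numerical. The lower bounds of [1] treat all encoders alike, so they leave open whether a better choice of convex regions would remove the advantage. *Our objective is to determine how far convex and nearest-neighbor encoders can be improved when their regions, index assignment and decoder are all optimized for the given sensing matrix.*

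### A. Background

The closest earlier work falls into three groups.

1. The first places no restriction on the encoder. It is then optimal to estimate the source before compressing it [2]. The resulting limits for CS are studied in [1], [3], [4], and those for directly observed sparse sources in [5].

2. The second analyzes particular quantizers of the measurements. Scalar quantization is known to waste rate [6], [7]. Binning [6] and non-monotone quantizers [8] reduce the waste by using disconnected regions. Sigma-Delta quantization with a further encoding step gives exponentially decaying error from order $K\log(N/K)$ or more measurements [9]. Kipnis and Reeves [10] showed that a random spherical code, drawn independently of the sensing matrix, acts like additive Gaussian noise.

3. The third concerns sparse regression in additive noise, where Reeves, Xu and Zadik [11] proved an all-or-nothing transition by a second-moment method.

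Together, [10] and [11] suggest a sharp transition for a quantizer that ignores the sensing matrix. They do not cover regions of arbitrary convex shape that are fitted to the matrix by training. We know of no earlier lower bound that separates this whole class from unrestricted encoders.

### B. Contributions

We assume noiseless Gaussian measurements with $2\le K<M=O(K)$ and $M=N^{o(1)}$, and a binary symmetric channel (BSC) of capacity $C$. Put

$$\gamma=\frac{K(M-1)}{M-K}. \tag{1}$$

In units of $\log N$ channel uses, an unrestricted encoder reaches vanishing normalized MSE at rate $K/C$. We prove the following.

- Over a noiseless channel, convex encoders have an all-or-nothing threshold at $\gamma$. For NNC-CS with an optimal measurement codebook, the threshold is $KM/(M-K)$.
- Over a noisy channel, nearest-neighbor encoders have explicit thresholds, one for each distortion level. All lie strictly between $\gamma$ and the rate $\gamma/C$ of separate source and channel coding.
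- For fixed $K$ and $M$, convex encoders reach vanishing MSE at rate $\max\{\gamma,K/C\}$ if $M\ge2K$, and only at the nearest-neighbor rate if $M<2K$.

The main tool is a covering lemma that holds for all convex partitions simultaneously. Its second-moment step is in the tradition of [11], [12].

### C. Outline

Section II gives the model and the cited results. Section III states the thresholds, Section IV constructs quantizers that attain them, and Section V concludes. The lower bounds are proved in the appendices.

### D. Notations

Logarithms are to base 2, $h$ is the binary entropy function, and $\beta*\epsilon=\beta(1-\epsilon)+\epsilon(1-\beta)$. Norms are Euclidean or operator norms, and $\mathbb B(\rho)$ is the ball of radius $\rho$ about the origin. The columns of $\Phi$ indexed by $S$ form $\Phi_S$, with pseudo-inverse $\Phi_S^+$. The vector $\mathbf x^{(j)}$ keeps the $j$ entries of $\mathbf x$ of largest magnitude and is zero elsewhere.

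Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. The abbreviation w.h.p. means with probability tending to one over $\Phi$. All $o(\cdot)$ terms are uniform over encoders and decoders.

## II. Preliminaries

Fix a constant $c_0$. The integers $K$ and $M$ may be fixed or may depend on $N$, subject to

$$2\le K<M\le c_0K,\qquad M=N^{o(1)}. \tag{2}$$

The source $\mathbf X\in\mathbb R^N$ has a uniformly random support $S$ of size $K$ and i.i.d. $\mathcal N(0,1)$ non-zero coefficients. The encoder observes $\mathbf Y=\Phi\mathbf X$, where $\Phi\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1)$ entries. This is the clean-measurement model of [1, Section VI], except that the columns are not normalized.

The proofs use one auxiliary parameter, $b=M\lceil\log N\rceil$. By (2),

$$b/M\to\infty,\qquad b=N^{o(1)},\qquad b^{O(M)}=N^{o(K)}.$$

We rely on four known results.

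**(F1)** *John's theorem* [13]. A bounded convex set of volume $v>0$ in $\mathbb R^n$ contains an open ellipsoid of volume at least $n^{-n}v$.

**(F2)** *Hoeffding's inequality* [14]. Let $U$ be the average of a symmetric $[0,a]$-valued function over all $m$-subsets of $N$ i.i.d. variables. Then $\Pr(U>\mathbb EU+ta)\le\exp(-2\lfloor N/m\rfloor t^2)$ for $t>0$.

**(F3)** *Channel coding* [15]. At any fixed rate below the capacity of a BSC, there are codes with exponentially small maximal error probability.

**(F4)** *Image sizes* [16], [17]. Fix $\epsilon\in[0,1/2)$, and let $Z\in\{0,1\}^R$ have i.i.d. Bernoulli($\epsilon$) entries. Suppose that $F,V\subset\{0,1\}^R$ satisfy $\Pr(i\oplus Z\in V)\ge2^{-o(R)}$ for all $i\in F$. Then, uniformly in $\beta\in[0,1/2]$,

$$\log|V|\le Rh(\beta*\epsilon)+o(R)\quad\Longrightarrow\quad\log|F|\le Rh(\beta)+o(R).$$

To obtain this form, let $I$ be uniform on $F$. By the blowing-up lemma [16], $I\oplus Z$ lies within Hamming distance $o(R)$ of $V$ with probability $1-o(1)$. Hence $H(I\oplus Z)\le\log|V|+o(R)$. Mrs. Gerber's lemma [17] gives $H(I\oplus Z)\ge Rf(R^{-1}\log|F|)$, where $f(u)=h(h^{-1}(u)*\epsilon)$ is increasing and has a uniformly continuous inverse.

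## III. Joint Source-Channel VQ with Constrained Regions

### A. System Description and Performance Criterion

An encoder is a Borel map $\mathsf E:\mathbb R^M\to\{0,1\}^R$. The index $I=\mathsf E(\mathbf Y)$ is sent over a BSC with fixed cross-over probability $\epsilon\in[0,1/2)$ and capacity $C=1-h(\epsilon)$. An arbitrary decoder maps the output $J=I\oplus Z$ to $\widehat{\mathbf X}\in\mathbb R^N$. Both maps may depend on $\Phi$, and the criterion is

$$D=\mathbb E\big[\|\mathbf X-\widehat{\mathbf X}\|^2\,\big|\,\Phi\big].$$

An encoder is **convex** if every region $\mathsf E^{-1}(i)$ is convex.

A **nearest-neighbor encoder** is given by a finite rooted tree whose leaves carry distinct indices. At an internal node, each child has a score that is affine in $\mathbf y$. The encoder moves to the child of highest score, breaking ties in a fixed order. Such an encoder is convex.

Trees of depth one include Euclidean VQ and the weighted rule of NNC-CS [1, eq. (15)]. Deeper trees include multi-stage and tree-structured nearest-neighbor quantizers, as well as ordinary scalar and Sigma-Delta quantizers. Any one-to-one map, such as a channel encoder, may follow.

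The relevant distortion levels are

$$\Delta_j=\mathbb E\|\mathbf X-\mathbf X^{(j)}\|^2,\qquad K=\Delta_0>\Delta_1>\dots>\Delta_K=0.$$

Let $1\le j\le K$, where $j$ may depend on $N$. A class of encoders has **level-$j$ threshold** $r$ if, for every fixed $\eta\in(0,1)$, the following hold w.h.p.:

- If $R\ge(1+\eta)r\log N$, some encoder in the class and some decoder give $D\le\Delta_j+o(K)$.
- If $R\le(1-\eta)r\log N$, every encoder in the class and every decoder give $D\ge\Delta_{j-1}-o(K)$.

We begin with an elementary baseline.

**Proposition 1.** *Under (2), unrestricted encoders have level-$j$ threshold $j/C$. It is attained by a system with $j$ stages whose decoder outputs are added.*

Thus the architecture of [1], even in its additive multi-stage form, cannot be improved to first order in this regime.

### B. Analysis of MSE: Noiseless Channel

**Theorem 2.** *Assume (2) and fix $\eta\in(0,1)$. The following hold w.h.p.*

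*(a) For any $\epsilon$ and $R$, every convex encoder with at most $N^{(1-\eta)\gamma}$ non-empty regions has $D\ge K-o(K)$.*

*(b) If $\epsilon=0$ and $R\ge(1+\eta)\gamma\log N$, some Euclidean nearest-neighbor encoder gives $D=o(K)$.*

*(c) Let $\epsilon=0$. Encode $\mathbf Y$ by its nearest point $\widehat{\mathbf Y}$ in a codebook of size $2^R$ that minimizes $\mathbb E[\|\mathbf Y-\widehat{\mathbf Y}\|^2\mid\Phi]$, and use the best decoder. Then $D=o(K)$ if $R\ge(1+\eta)\frac{KM}{M-K}\log N$, and $D\ge K-o(K)$ if $R\le(1-\eta)\frac{KM}{M-K}\log N$.*

*Remark 1.* The estimate $\widehat{\mathbf X}=\mathbf 0$ has $D=K$, so a convex encoder is asymptotically useless below its threshold. For $M=K+1$, the thresholds of unrestricted encoders, convex encoders and NNC-CS are $K$, $K^2$ and $K^2+K$. The price of convexity is therefore unbounded.

### C. Analysis of MSE: Noisy Channel

Define $r_j>0$ and $\beta_j\in(0,1/2)$ by

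$$r_j\,h(\beta_j)=\gamma-j,\qquad r_j\big(1-h(\beta_j*\epsilon)\big)=j. \tag{3}$$

The solution is unique because $h(\beta)/(1-h(\beta*\epsilon))$ increases from $0$ to $\infty$. Add the two equations and use $h(\beta)\le h(\beta*\epsilon)\le h(\beta)+h(\epsilon)$. Together with $(\gamma-K)/\gamma=(K-1)/(M-1)$, this gives

$$\gamma\le r_j\le\frac\gamma C,\qquad \gamma-j\ge\frac{\gamma}{2c_0},\qquad h(\beta_j)\ge\frac{C}{2c_0}. \tag{4}$$

For $\epsilon>0$ we have the strict inequalities $\max\{\gamma,j/C\}<r_j<\gamma/C$.

**Theorem 3.** *Under (2), nearest-neighbor encoders have level-$j$ threshold $r_j$. It is attained by a Euclidean VQ with a suitable index assignment.*

*Remark 2.* Suppose that a convex quantizer is followed by a channel code that delivers every quantizer index reliably. By Theorem 2(a) and the channel coding converse, this system needs rate $\gamma/C$. A joint design does better because it gives all $N^\gamma$ cells distinct indices but protects only about $N^j$ groups of cells.

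**Theorem 4.** *Let $2\le K<M$ and $\eta\in(0,1)$ be fixed, and put*

$$r_{\rm cvx}=\begin{cases}r_K,&M<2K,\\ \max\{\gamma,K/C\},&M\ge2K.\end{cases}$$

*If $R\ge(1+\eta)r_{\rm cvx}\log N$, then w.h.p. some convex encoder gives $D=o(1)$. If $R\le(1-\eta)r_{\rm cvx}\log N$, then w.h.p. every convex encoder has $D\ge d_0$, where $d_0>0$ depends only on $K$ and $M$.*

The change at $M=2K$ has a geometric cause. For smaller $M$, the subspaces spanned by two disjoint supports intersect non-trivially, and large convex pieces of them cannot be kept apart.

The upper bounds in all four statements are proved in Section IV, and the lower bounds in Appendix B.

*Example 1.* For $K=2$, the rates $R/\log N$ needed for vanishing MSE are as follows, to one decimal.

| $M$ | $\epsilon$ | Unrestricted | Convex | Nearest-neighbor | Separate (Remark 2) |
|---|---|---|---|---|---|
| 3 | 0 | 2 | 4 | 4 | 4 |
| 3 | 0.11 | 4.0 | 5.6 | 5.6 | 8.0 |
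| 4 | 0 | 2 | 3 | 3 | 3 |
| 4 | 0.11 | 4.0 | 4.0 | 4.7 | 6.0 |

In every row, the lower bound [1, eq. (14)] tends to zero at every rate above 2.

*Remark 3.* The lower bounds other than Theorem 2(c) remain valid under additive measurement noise independent of $\mathbf X$, because conditioning on the noise only translates the regions. The upper bounds are proved for noiseless measurements, and we make no claim about their computational cost.

## IV. Quantizer Design

Appending constant bits preserves each class of encoders. So, except in Theorem 2(c), we may take $R$ to be the integer closest to the threshold that the hypothesis allows. To *round* a number means to clip it to $[-b,b]$ and take the nearest multiple of $1/b$.

To prove $D\le\Delta_j+o(K)$, it suffices to achieve

$$\|\mathbf X-\widehat{\mathbf X}\|\le\|\mathbf X-\mathbf X^{(j)}\|+o(1) \tag{5}$$

with probability $1-o(1)$ over $\Phi$, $\mathbf X$ and $Z$. Indeed, by Markov's inequality the failure probability given $\Phi$ is then w.h.p. at most some positive $p=o(1)$. Project the decoder outputs onto $\mathbb B(p^{-1/4}\sqrt K)$. For $\mathbf X$ inside this ball the error does not increase, and failures cost at most $4K\sqrt p$. Sources outside the ball cost at most $4\sqrt p\,\mathbb E\|\mathbf X\|^4/K=o(K)$.

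### A. Unrestricted Encoders

Almost surely any $K+1$ columns are linearly independent, so $\mathbf Y$ almost surely determines $\mathbf X$. The encoder assigns one stage of $\lfloor R/j\rfloor$ channel uses to each of the $j$ largest entries, and sends its position and rounded value.

Each stage has $N^{1+o(1)}$ messages. If $R\ge(1+\eta)(j/C)\log N$, its error probability is $N^{-\Omega(1)}$ by (F3). The sum of the decoded entries has norm at most $jb=N^{o(1)}$, so channel errors cost $o(1)$ even without projection. This proves the upper bound in Proposition 1.

### B. Nearest-Neighbor Encoders

Let $\delta=b^{-6}N^{-K/(M-K)}$.

**Lemma 5.** *With probability $1-o(1)$ over $\Phi$ and $\mathbf X$, we have $\|\mathbf X\|\le b$, $\|\mathbf Y\|\le b^2$, $\|\Phi_S^+\|\le b^2$, and*

$$\operatorname{dist}(\mathbf Y,\operatorname{span}\Phi_{S'})>2b^2\delta\quad\text{for every }K\text{-set }S'\ne S.$$

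*Proof.* The first two bounds follow from Markov's inequality. Except with probability $2K/b$, every non-zero coefficient has magnitude at least $1/b$, and every column of $\Phi_S$ is at distance at least $1/b$ from the span of the others. The latter gives $\|\Phi_S^+\|\le\sqrt K\,b$.

Given such an $\mathbf X$ and given $\Phi_{S'}$, the component of $\mathbf Y$ orthogonal to $\operatorname{span}\Phi_{S'}$ is an isotropic Gaussian in $M-K$ dimensions with standard deviation at least $1/b$. Its norm is at most $2b^2\delta$ with probability at most $(2b^3\delta)^{M-K}\le2b^{-3}N^{-K}$. A union bound over $S'$ finishes the proof. ∎

*Quantizer.* We use a gain-shape codebook [18]. Take a $\delta$-net of the unit sphere with at most $2M(3/\delta)^{M-1}$ points. The codevectors are $a\mathbf u$, where $\mathbf u$ is in the net and $a\in(0,b^2]$ is a multiple of $b^{-6}$. There are at most $N^{\gamma+o(K)}$ of them.

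Attach an estimate $\widetilde{\mathbf x}$ to each codevector $a\mathbf u$. If exactly one $K$-set $S'$ has $\operatorname{dist}(\mathbf u,\operatorname{span}\Phi_{S'})\le\delta$, let $\widetilde{\mathbf x}$ be $\Phi_{S'}^+a\mathbf u$ placed on $S'$. Otherwise let it be zero. The *message* of the codevector is the rounded version of $\widetilde{\mathbf x}^{(j)}$.

On the event of Lemma 5, the codevector nearest to $\mathbf Y$ satisfies $\|\mathbf u-\mathbf Y/\|\mathbf Y\|\|\le\delta$ and $\|a\mathbf u-\mathbf Y\|\le2b^{-4}$. Hence $S$ is the only set that qualifies, and $\|\widetilde{\mathbf x}-\mathbf X\|\le2b^{-2}$. Since

$$\|\mathbf X-\widetilde{\mathbf x}^{(j)}\|\le\|\mathbf X-\mathbf X^{(j)}\|+2\|\mathbf X-\widetilde{\mathbf x}\|,$$

the message satisfies (5).

*Index assignment.* There are at most $N^{j+o(j)}$ messages. Split the codevectors that share a message into as few groups of size at most $\lceil N^{\gamma-j}\rceil$ as possible. This gives at most $N^{j+o(K)}$ groups. We protect the group by superposition coding [19].

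Let $R=\lceil(1+\eta)r_j\log N\rceil$. By passing to subsequences we may assume $\beta_j\to\beta_\infty$, and $\beta_\infty>0$ by (4). Fix $\beta<\beta_\infty$ with $h(\beta)>h(\beta_\infty)/(1+\eta)$. By (3), the rate of the groups is at most $1-h(\beta_\infty*\epsilon)+o(1)$, which is below the capacity of the BSC with parameter $\beta*\epsilon$. By (F3), the groups $g$ have codewords $w_g$ and disjoint decoding sets $W_g$ for that channel, with maximal error at most some positive $e_R\to0$.

Define the cloud of $g$ as

$$\{i:\Pr(i\oplus Z\notin W_g)\le\sqrt{e_R}\}.$$

The clouds are disjoint. By Markov's inequality, $w_g$ plus Bernoulli($\beta$) noise falls in its cloud with probability at least $1-\sqrt{e_R}$. Each cloud therefore has at least $2^{Rh(\beta)-o(R)}$ elements, which exceeds $\lceil N^{\gamma-j}\rceil$ by (3).

Give the codevectors of each group distinct indices from its cloud. The decoder finds the group with probability $1-o(1)$ and outputs its message. This proves the upper bound in Theorem 3. The case $\epsilon=0$, $j=K$ is Theorem 2(b), and $j=K$ also gives the upper bound in Theorem 4 for $M<2K$.

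### C. Convex Encoders for Fixed $M\ge2K$

Split $\mathcal X=\{\mathbf x\in\mathbb R^K:1/b\le|x_l|\le b\text{ for all }l\}$ into $b^{O(1)}$ boxes of side at most $1/b$. The images of these boxes under all matrices $\Phi_S$ are $K$-dimensional convex sets. They are disjoint because any $2K$ columns are linearly independent.

Make these $N^{K+o(1)}$ sets encoding regions, and assign them the codewords of a code from (F3). This achieves (5) with $j=K$. It remains to split the rest of $\mathbb R^M$ into $O(N^{(1+\eta/2)\gamma})$ convex sets, which can then take unused indices.

Let $\delta_1=N^{-(1+\eta/2)K/(M-K)}$. Partition $\mathbb R^M$ into the $O(N^{(1+\eta/2)\gamma})$ Voronoi cones of a $\delta_1$-net of the sphere. Say that $S$ *visits* a cone if its columns have norm at most $b$ and $\Phi_S\mathcal X$ meets the cone. W.h.p. all $N$ columns have norm at most $b$.

Suppose that $S$ visits the cone of $\mathbf u$, and choose any $l\in S$. For some $\mathbf z\in[-b^2,b^2]^{K-1}$, the component of $\Phi_l+\Phi_{S\setminus\{l\}}\mathbf z$ orthogonal to $\mathbf u$ has norm at most $b^{O(1)}\delta_1$. We may take $\mathbf z$ on a grid of step $\delta_1$. Conditionally on all columns except $\Phi_l$, a visit therefore has probability at most

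$$b^{O(1)}\delta_1^{-(K-1)}\delta_1^{M-1}\le N^{-K-\eta/2}.$$

If more than $\binom{tK}{K}$ supports visit a cone, we can choose $t$ of them in sequence so that each contains a column absent from the earlier ones. Successive conditioning and a union bound show that this has probability at most $N^{-t\eta/2}$. For a large constant $t$, it follows that w.h.p. every cone has $O(1)$ visitors.

In each cone, the visiting sets $\Phi_S\mathcal X$ are described by $O(1)$ affine equations and inequalities. The sign patterns of these affine functions split the cone into $O(1)$ convex sets. Each of them is contained in $\bigcup_S\Phi_S\mathcal X$ or disjoint from it. The disjoint ones complete the partition, which proves the upper bound in Theorem 4.

### D. NNC-CS

Let $s=2^{-R/M}$ with $R\le2KM\log N$, and suppose that all columns have norm at most $b$. Quantize each measurement uniformly on $[-b^3,b^3]$ with $\lfloor1/s\rfloor$ levels. The squared error is at most $4Ms^2b^6$ when $\|\mathbf X\|\le b$, and the remaining event contributes $e^{-\Omega(b^2)}\le s^2$. An optimal codebook does at least as well, so

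$$\Pr\big(\|\mathbf Y-\widehat{\mathbf Y}\|>sb^4\,\big|\,\Phi\big)\le1/b. \tag{6}$$

At $R=\lceil(1+\eta)\frac{KM}{M-K}\log N\rceil$ we have $sb^4\le\delta$, and larger $R$ can only reduce the measurement MSE. By Lemma 5, with probability $1-o(1)$ only the true support spans a subspace within distance $\delta$ of $\widehat{\mathbf Y}$. Least squares on that support gives (5) with $j=K$. This proves the upper bound in Theorem 2(c).

## V. Conclusion

For noiseless Gaussian measurements satisfying (2), the advantage of encoder-side reconstruction observed in [1] cannot be removed by redesigning a nearest-neighbor quantizer. Over a noiseless channel it is exactly the factor $(M-1)/(M-K)$ in rate, against all convex encoders. Over a BSC, the nearest-neighbor trade-off is given by (3). For general convex encoders over a noisy channel, we have determined only the threshold for vanishing MSE, and only for fixed $K$ and $M$. The regime in which $K$ is proportional to $N$ is not covered.

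## Appendix A: A Covering Lemma for Convex Sets

We show that a small random block of columns already gives large convex cells their expected probabilities. The cell then reveals almost nothing about which block contains the support.

Let $1\le k<n\le M$, and let $\Theta$ be an $n\times k$ standard Gaussian matrix. Let $\mathbf x,\mathbf x'\in\mathbb R^k$ be i.i.d. and independent of $\Theta$, with $1/b\le\|\mathbf x\|\le b$ and with density at most twice the standard Gaussian density. Let $Q$ be the law of $\Theta\mathbf x$.

To each $M\times K$ matrix $\Psi$, attach a measure $\mu_\Psi$ on $\mathbb R^n$ of mass at most one, depending measurably and symmetrically on the columns. Assume the following when $\Psi$ is standard Gaussian.

**(a)** $\mathbb E\mu_\Psi\le Q$, and $\mathbb E\mu_\Psi$ has mass $1-o(1)$.

**(b)** There is $\theta=N^{o(1)}$ such that, for all $1\le t<K$ and all disjoint sets $A_i$ of positive $Q$-measure,

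$$v_t:=\sum_i\frac{\mathbb E\big[\mathbb E[\mu_\Psi(A_i)\mid\Psi_1,\dots,\Psi_t]^2\big]}{Q(A_i)}\le\theta^t.$$

**(c)** $\mathbb E[\mu_\Psi(A)^2]\le\Pr(\Theta\mathbf x\in A,\ \Theta\mathbf x'\in A)$ for every Borel set $A$.

Let $B$ be a uniformly random set of $m=\lfloor N/b^8\rfloor$ column positions. Let $P_B$ be the average of $\mu_{\Phi_S}$ over the $K$-sets $S\subset B$, and define the *deficit*

$$d(A)=\mathbb E_B\big(Q(A)-P_B(A)\big)^+.$$

This is a function of $\Phi$. It is subadditive over disjoint unions, and $d(A)\le Q(A)$.

**Lemma 6.** *Assume (2) and (a)–(c). Put $\kappa=K(n-1)/(n-k)$ and $\Lambda=N^{(1-\eta)\kappa}$, with $\eta\in(0,1)$ fixed. With probability at least $1-e^{-b^5}$, every finite family of disjoint convex sets $A_i\subset\mathbb B(b^2)$ with $\sum_i\operatorname{diam}A_i\le\Lambda$ satisfies*

$$\sum_id(A_i)=o(1).$$

*The same holds if $B$ is drawn from a fixed set of $N-K$ positions.*

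*Proof.* The law $Q$ is a mixture of centered isotropic Gaussians with standard deviations in $[1/b,b]$. Its density $q$ therefore satisfies $q\le b^M$, and $\|\nabla\ln q\|\le b^4$ on $\mathbb B(b^2)$. Also $Q(\mathbb B(1/b))=o(1)$ and $Q(\mathbb B(b^2))=1-o(1)$.

Call a convex set $A\subset\mathbb B(b^2)$ *$L$-thick* if it has positive volume and $\operatorname{diam}A\le L\operatorname{vol}A$. Write $A^\circ=A\setminus\mathbb B(1/b)$.

*Step 1: two points in one set.* We claim that an $L$-thick set satisfies

$$\Pr(\Theta\mathbf x\in A^\circ,\ \Theta\mathbf x'\in A^\circ)\le4b^2L^{K/\kappa}\operatorname{vol}(A)\,Q(A^\circ). \tag{7}$$

At the cost of a factor 2, take $\mathbf x'$ standard Gaussian. Condition on $\mathbf x$ and on $\Theta\mathbf x=\mathbf y\in A^\circ$. Splitting $\mathbf x'$ along $\mathbf x$ and its orthogonal complement gives

$$\Theta\mathbf x'=\zeta\,\mathbf y/\|\mathbf x\|+\sigma\mathbf w.$$

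Here $\zeta\sim\mathcal N(0,1)$, $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\sigma\sim\chi_{k-1}$ are independent, and $\|\mathbf y\|/\|\mathbf x\|\ge b^{-2}$.

Let $\ell=\operatorname{diam}A$ and $v=\operatorname{vol}A$. Given $\sigma$, the probability of falling in $A$ is at most $b^2\min\{\ell,v\sigma^{1-n}\}$. The first bound uses the coordinate along $\mathbf y$, and the second uses the full density. For $k=1$, the first bound proves (7). For $k\ge2$, the density of $\sigma$ is at most $\sigma^{k-2}$, and (7) follows from

$$\int_0^\infty\sigma^{k-2}\min\{\ell,v\sigma^{1-n}\}\,d\sigma=\Big(\frac1{k-1}+\frac1{n-k}\Big)\,v\Big(\frac\ell v\Big)^{\frac{n-k}{n-1}}.$$

*Step 2: sets chosen independently of $\Phi$.* Let the $A_i$ be deterministic, disjoint and $\Lambda b^{12M}$-thick. By (a) and the Cauchy–Schwarz inequality,

$$\sum_i\mathbb E\,d(A_i)\le o(1)+\sum_i\sqrt{\operatorname{Var}P_B(A_i^\circ)}\le o(1)+\Big(\sum_i\frac{\operatorname{Var}P_B(A_i^\circ)}{Q(A_i^\circ)}\Big)^{1/2},$$

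where null sets are omitted. Two independent $K$-subsets of $B$ share $t$ columns with probability at most $(K^2/m)^t$. Hence the last sum is at most $\sum_{t=1}^K(K^2/m)^tv_t$, with $v_t$ evaluated on the sets $A_i^\circ$.

By (b), the terms with $t<K$ sum to $o(1)$. By (c), (7) and $\sum_i\operatorname{vol}A_i\le(2b^2)^M$, we have $v_K\le N^{(1-\eta)K+o(K)}$. The term $t=K$ is thus at most $N^{-\eta K+o(K)}$. Uniformly over these families,

$$\sum_i\mathbb E\,d(A_i)=o(1). \tag{8}$$

*Step 3: a finite collection of tiles.* Put $\Lambda_1=\Lambda b^{M+1}$, and let $A$ be $\Lambda_1$-thick. Since $\operatorname{vol}A\le(\operatorname{diam}A)^n$, we have $\operatorname{vol}A\ge\Lambda_1^{-2}$. By (F1), $A$ contains $\mathbf c+\Gamma O$, where $O$ is the open unit ball, $|\det\Gamma|\ge b^{-n}\operatorname{vol}A$, and $\|\Gamma\|\le b^2$. The smallest singular value of $\Gamma$ is therefore at least $b^{-3M}\Lambda_1^{-2}$.

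Replace the entries of $\Gamma$ by the nearest multiples of $\omega=b^{-3M-1}\Lambda_1^{-2}$. The resulting matrix $\Gamma'$ satisfies $\|\Gamma^{-1}\Gamma'-\mathbf I_n\|\le1/2$. Tile space by the sets

$$b^{-8}\Gamma'\big(\mathbf z+[0,1)^n\big),\qquad\mathbf z\in\mathbb Z^n.$$

The difference of two points of one tile lies in $b^{-7}\Gamma O$. By convexity, every tile that meets $A'=\mathbf c+(1-b^{-7})(A-\mathbf c)$ is contained in $A$. The gradient bound on $q$ gives

$$Q(A')\ge(1-b^{-7})^ne^{-2/b}Q(A)\ge(1-3/b)\,Q(A).$$

So the tiles inside $A$ carry all but a fraction $3/b$ of $Q(A)$. Each has volume at least $b^{-10M}\operatorname{vol}A$, and is therefore $\Lambda b^{12M}$-thick.

Such a tile is determined by $\Gamma'$ and by a corner in $\mathbb B(b^2)\cap b^{-8}\omega\mathbb Z^n$. Since $\log(1/\omega)=O(M^2\log N)$, all tiles arising from all sets $A$ belong to one deterministic collection of size $e^{O(b^4)}$.

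*Step 4: sets chosen after $\Phi$.* For a fixed tile $A$, the deficit is an average of a $[0,Q(A)]$-valued function over $m$-subsets of at least $N-K$ independent columns. By (F2),

$$\Pr\big(d(A)>\mathbb E\,d(A)+Q(A)/b\big)\le e^{-b^6}.$$

With probability at least $1-e^{-b^5}$, no tile in the collection has such a deviation.

Now take any family as in the lemma. Its members that are not $\Lambda_1$-thick have total volume at most $b^{-M-1}$, and so total $Q$-measure at most $1/b$. Replace the other members by their tiles, losing $Q$-measure at most $3/b$. The tiles are disjoint, so by (8) their deficits sum to at most $o(1)+1/b$. ∎

We first apply the lemma with $(k,n)=(K,M)$. Let $\psi(\mathbf x)$ be the sum of the $\lceil K/2\rceil$ smallest values $x_l^2$, and let $\lambda=\sqrt{\ln N\,\ln(eK)}$. Let $\mathbf x$ be standard Gaussian conditioned on

$$\min_l|x_l|\ge1/b,\qquad\|\mathbf x\|\le b,\qquad K\max_lx_l^2\le\lambda\,\psi(\mathbf x). \tag{9}$$

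This event has probability $1-o(1)$. For its last condition, note that $\max_lx_l^2/\ln(eK)$ and $K/\psi(\mathbf x)$ are bounded in probability uniformly in $K$, while $\lambda/\ln(eK)\to\infty$.

Let $\mu_\Psi$ be the law of $\Psi\mathbf x$ given $\Psi$, and write $Q_0$ for the corresponding $Q$. Conditions (a) and (c) hold with equality.

To check (b), let $T=\{1,\dots,t\}$. Given $\mathbf x$, the pair $(\Psi_T,\Psi\mathbf x)$ is Gaussian with $M$ canonical correlations equal to $\rho=\|\mathbf x_T\|/\|\mathbf x\|$. Its $\chi^2$-divergence from the product of its marginals is $(1-\rho^2)^{-M}-1$. The data-processing inequality gives

$$v_t\le\mathbb E\big[(\|\mathbf x\|^2/\|\mathbf x_{T^c}\|^2)^M\big].$$

For $t\le K/2$, this is at most $(1+t\lambda/K)^M\le e^{c_0\lambda t}$. For $K/2<t<K$, it is at most $b^{4M}\le b^{8c_0t}$. Since $\lambda=o(\ln N)$, condition (b) holds.

**Lemma 7.** *Assume (2) and fix $\eta\in(0,1)$. W.h.p. the following hold for all lists $\mathcal L_i\subset\{1,\dots,N\}$ of size at most $b$. Probabilities are conditional on $\Phi$.*

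*(i) For all disjoint convex sets $A_i\subset\mathbb B(b^2)$ with $\sum_i\operatorname{diam}A_i\le N^{(1-\eta)\gamma}$,*

$$\sum_i\Pr(\mathbf Y\in A_i,\ \mathcal L_i\cap S=\varnothing)\ge\sum_iQ_0(A_i)-o(1).$$

*(ii) For every partition of $\mathbb R^M$ into at most $N^{(1-\eta)\gamma}$ convex cells, the list of the cell containing $\mathbf Y$ meets $S$ with probability $o(1)$.*

*Proof.* Conditioning the coefficients on (9) changes probabilities by $o(1)$. Generate $S$ by drawing $B$ and then a uniform $K$-subset of $B$. The left side in (i) is then at least

$$\sum_i\mathbb E_B\big[P_B(A_i)\,\mathbf 1\{\mathcal L_i\cap B=\varnothing\}\big]\ge\Big(1-\frac{bm}N\Big)\sum_iQ_0(A_i)-\sum_id(A_i).$$

Lemma 6, with $\kappa=\gamma$, proves (i). For (ii), intersect the cells with $\mathbb B(b^2)$ and apply (i) with $\eta/2$. ∎

## Appendix B: Proofs of the Lower Bounds

For a channel output $v$, let $\mathcal L(v)$ hold the positions of the $b$ largest entries, in magnitude, of the decoder's estimate. Let $a$ be the smallest of these magnitudes when $v=J$. At least $b-K$ listed positions lie outside $S$, so

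$$\|\mathbf X-\widehat{\mathbf X}\|^2\ge\sum_{l\in S\setminus\mathcal L(J)}\Big[\frac{b-K}Ka^2+\big((|X_l|-a)^+\big)^2\Big]\ge\Big(1-\frac Kb\Big)\sum_{l\in S\setminus\mathcal L(J)}X_l^2.$$

Since $\mathbb E\|\mathbf X\|^4=O(K^2)$, it follows that

$$\Pr(|\mathcal L(J)\cap S|\ge j)=o(1)\quad\Longrightarrow\quad D\ge\Delta_{j-1}-o(K). \tag{10}$$

### A. Proposition 1

Let $R=\lfloor(1-\eta)(j/C)\log N\rfloor$. Averaged over $S$, the number of outputs $v$ with $|\mathcal L(v)\cap S|\ge j$ is at most $2^R(bK/N)^j$. With probability $1-o(1)$, the realized noise pattern has probability at most $2^{-Rh(\epsilon)+o(R)}$. The probability in (10) is thus at most $o(1)+2^{RC+o(R)}(bK/N)^j=o(1)$. ∎

### B. Theorem 2

For (a), condition on $Z=z$ and attach the list $\mathcal L(i\oplus z)$ to region $i$. Then apply Lemma 7(ii), and (10) with $j=1$.

For (c), the rate assumption gives $s^{1-M}\le N^{(1-\eta)\gamma}$, where $s=2^{-R/M}$. Intersect the cubes of a grid of side $s$ with $\mathbb B(b^2)$. Their diameters sum to at most $s^{1-M}b^{O(M)}\le N^{(1-\eta/2)\gamma}$. By (6), the cubes with no point within $sb^4$ of the codebook contain $\mathbf Y$ with probability $o(1)$. By Lemma 7(i) with empty lists, they also have $Q_0$-measure $o(1)$.

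Now intersect each Voronoi cell with $\mathbb B(b^2)$ and with the ball of radius $2sb^4$ about its codevector. These convex sets cover $Q_0$-measure $1-o(1)$, and their diameters sum to at most $4b^4s^{1-M}$. Lemma 7(i) and (10) give $D\ge K-o(K)$. ∎

### C. Theorem 3

The channel limits the number of indices that can usefully point to a given set of positions.

**Lemma 8.** *Let $R=\lfloor(1-\eta)r_j\log N\rfloor$. For every decoder there are sets $F_T\subset\{0,1\}^R$, indexed by the $j$-sets $T$ of positions, such that*

$$\log|F_T|\le(1-\eta)(\gamma-j)\log N+o(R)$$

*and, for every encoder,*

$$\Pr\Big(|\mathcal L(J)\cap S|\ge j,\ I\notin\bigcup_{T\subset S}F_T\Big)=o(1).$$

*Proof.* Put $V_T=\{v:T\subset\mathcal L(v)\}$. The average of $|V_T|$ over $T$ is at most $2^R(b/N)^j$. Call $T$ *ordinary* if $|V_T|\le2^R(b^2/N)^j$. All but a fraction $b^{-j}$ of the sets are ordinary. For ordinary $T$, define

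$$F_T=\{i:\Pr(i\oplus Z\in V_T)\ge b^{-j}\},$$

and let $F_T$ be empty otherwise. A union bound over the $j$-subsets of $S$ bounds the stated probability by $2(K/b)^j=o(1)$.

We have $j\log b=o(R)$. For ordinary $T$, (3) gives

$$\log|V_T|\le R-j\log N+o(R)\le Rh(\beta_j*\epsilon)+o(R).$$

By (F4), $\log|F_T|\le Rh(\beta_j)+o(R)$, and (3) gives the claimed size. ∎

Let $F=\bigcup_TF_T$. By Lemma 8 and (4),

$$\log|F|\le\big(\gamma-\eta(\gamma-j)+o(\gamma)\big)\log N\le\Big(1-\frac\eta{4c_0}\Big)\gamma\log N.$$

Take a nearest-neighbor encoder, and delete every branch that leads to no leaf with index in $F$. If no leaf remains, then $I\notin F$ always. Otherwise the pruned tree partitions all of $\mathbb R^M$ into at most $|F|$ convex cells. It agrees with the original encoder whenever $I\in F$, because removing a losing child does not change the winner.

Applying Lemma 7(ii) to the pruned tree, for each value of $Z$, gives

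$$\Pr(I\in F,\ \mathcal L(J)\cap S\ne\varnothing)=o(1).$$

Lemma 8 handles the event $I\notin F$, and (10) completes the proof. ∎

### D. Theorem 4

For $M\ge2K$, the lower bound follows from Proposition 1 and Theorem 2(a). Let $K<M<2K$, and put $k=2K-M$ and $R=\lfloor(1-\eta)r_K\log N\rfloor$. A general convex partition cannot be pruned, so we use the intersections of the subspaces $W_S=\operatorname{span}\Phi_S$ instead. The idea is related to counting crossings in lower bounds for cuttings [20].

*Step 1: small MSE gives few pieces per subspace.* Let $\widehat S(v)\subset\mathcal L(v)$ hold the positions of the $K$ largest entries of the estimate. We have $\widehat S(J)=S$ whenever the error is below $u$ and all non-zero coefficients exceed $2u$ in magnitude. Taking $u=D^{1/3}$ gives $\Pr(\widehat S(J)\ne S)\le(2K+1)D^{1/3}$.

Apply Lemma 8 with $j=K$, and put

$$F'_S=\{i\in F_S:\Pr(\widehat S(i\oplus Z)=S)>1/2\},\qquad U_S=W_S\cap\mathsf E^{-1}(F'_S).$$

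The sets $F'_S$ are pairwise disjoint, and hence so are the sets $U_S$. Each $U_S$ is a union of at most $N^{(1-\eta)(\gamma-K)+o(1)}$ disjoint convex sets. Moreover,

$$\Pr(\mathbf Y\notin U_S)\le3\Pr(\widehat S(J)\ne S)+o(1)=O(D^{1/3})+o(1). \tag{11}$$

*Step 2: intersections are spread over each subspace.* We apply Lemma 6 with $n=K$, for which $\kappa=K(K-1)/(M-K)=\gamma-K$. Let $\mathbf x\in\mathbb R^k$ be standard Gaussian, conditioned to lie in a fixed bounded annulus of probability at least $1/2$. Then $Q$ is rotation invariant and does not depend on $N$. Condition on $\Phi_S$, identify $W_S$ isometrically with $\mathbb R^K$, and write $Q_S$ for $Q$ on $W_S$.

For a standard Gaussian $M\times K$ matrix $\Psi$, the space $W=W_S\cap\operatorname{span}\Psi$ is a uniformly random $k$-dimensional subspace of $W_S$. Let $\bar\mu_\Psi$ be the rotation-invariant law on $W$ whose radius is distributed as $\|\Theta\mathbf x\|$. This is the law of $\Theta\mathbf x$ given $\operatorname{span}\Theta=W$. Hence $\mathbb E\bar\mu_\Psi=Q_S$, and (c) holds by Jensen's inequality.

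We claim that, given any proper subset of the columns of $\Psi$, the conditional mean of $\bar\mu_\Psi$ has a density. It suffices to fix $K-1$ columns. Their span and $W_S$ together span $\mathbb R^M$, and they meet in a space $W_0$ of dimension $k-1$. The last column then gives $W=W_0\oplus\mathbb R\mathbf w$, where $\mathbf w$ is a non-degenerate Gaussian vector in the orthogonal complement of $W_0$ in $W_S$. A point drawn from $\bar\mu_\Psi$ is $\mathbf y_0+\rho\,\mathbf w/\|\mathbf w\|$, where $(\mathbf y_0,\rho)$ has a density on $W_0\times\mathbb R$ and is independent of $\mathbf w$. Polar coordinates prove the claim.

Let $\mu_\Psi$ be the restriction of $\bar\mu_\Psi$ to the points where all these conditional densities, taken with respect to $Q_S$, are at most $b$. Since $K$ and $M$ are fixed and $b\to\infty$, the expected mass removed is $o(1)$. Thus (a) and (c) hold, and (b) holds with $\theta=b^2$. By a union bound, w.h.p. the conclusion of Lemma 6 holds for every $S$, with parameter $\eta/2$ and with $B$ drawn from the positions outside $S$.

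Now draw a uniform pair $(S,S')$ of disjoint supports, and draw $\mathbf Y^*$ from the above rotation-invariant law on $W_S\cap W_{S'}$. Given $S$, the law of $\mathbf Y^*$ dominates $\mathbb E_BP_B$. Applying Lemma 6 to the convex pieces of $U_S\cap\mathbb B(b^2)$ gives

$$\Pr(\mathbf Y^*\in U_S\mid S)\ge Q_S(U_S)-o(1). \tag{12}$$

*Step 3: contradiction.* Let $\nu_S$ be the law of $\mathbf Y$ given $S$ and $\Phi$. It is a non-degenerate Gaussian law on $W_S$. For any $H>0$,

$$1-Q_S(U_S)\le H\big(1-\nu_S(U_S)\big)+Q_S\big(dQ_S/d\nu_S>H\big).$$

The last term depends only on $\Phi_S$. Choose $H=H(K,M)$ so that its expectation is below $1/8$. By (F2), its average over $S$ is w.h.p. at most $1/8$.

If $D$ is below a sufficiently small constant $d_0(K,M)$, then (11) shows that the average of $Q_S(U_S)$ is at least $3/4$. By (12), $\Pr(\mathbf Y^*\in U_S)\ge3/4-o(1)$. The construction of $\mathbf Y^*$ is symmetric in $S$ and $S'$, so also $\Pr(\mathbf Y^*\in U_{S'})\ge3/4-o(1)$. This is impossible because $U_S$ and $U_{S'}$ are disjoint. Hence $D\ge d_0$. ∎
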